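# Causal Inference (C-inf) — a Tutte-type criterion for the recoverable rank of an arbitrary mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi and Stojnic computed the largest rank that nuclear norm minimization recovers when one block of a panel is missing and the singular vectors are independent and Haar distributed. We determine this rank, up to a polylogarithmic factor, for *every* pattern of missing entries in a square panel. The answer is a toughness parameter $\kappa$ of the bipartite graph of observed entries. It compares the cost of deleting vertices and edges with the square roots of the sizes of the components that remain. Recovery succeeds with high probability up to rank $\kappa/\mathrm{polylog}(n)$, and its probability at rank $k$ is at most $Ce^{-ck/\kappa}$. Equivalently, up to the same kind of factor, rank $k$ is recoverable exactly when the mask supports a doubly stochastic matrix that has entries at most $1/k$ and satisfies a two-dimensional isoperimetric inequality. The criterion gives new scaling laws for rotating and linked panels. It also shows that the worst missing block does not determine the recoverable rank.

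**Index Terms:** Causal inference; Matrix completion; Nuclear norm; Phase transitions; Graph toughness; Isoperimetry.

## 1 Introduction

A panel study records an outcome for many units at many times. Whenever a unit is treated, its untreated outcome is hidden, and a causal comparison requires an estimate of the hidden value. Athey et al. [4] model the untreated outcomes by a low-rank matrix and impute them with a nuclear norm program. The missing entries are chosen by a policy or a survey design, so they can form almost any pattern. The basic question is how large a rank a given pattern can support.

For uniformly sampled entries the order of the answer is known [6, 7, 8]. For deterministic patterns the results are of three kinds. Sufficient conditions exist for expander graphs [9, 10] and for treatment designs [5]. Algebraic conditions describe when a completion is identifiable [11], but do not say when the nuclear norm finds it. Chatterjee [12] characterizes the dense patterns that permit approximate recovery of all bounded matrices of bounded rank.

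The closest work is that of Capponi and Stojnic [1, 2, 3]. They fix the mask, draw the singular vectors at random, and locate the phase transition exactly for one missing block. We use their asymmetric model and allow an arbitrary mask. We define a combinatorial parameter $\kappa(M)\ge1$ and prove that the critical rank satisfies

$$\Big\lfloor\frac{\kappa(M)}{(C\log n)^C}\Big\rfloor\ \le\ k_*(M)\ \le\ C\kappa(M).$$

No regularity, density or spectral gap is assumed. We know of no earlier two-sided estimate of this kind for arbitrary masks. The result does not identify constants, so it cannot detect the factor of two between the scenarios of [1] and [2].

The parameter is modelled on Tutte's matching condition [13] and Chvátal's toughness [14]. A group of $m$ rows and columns carries a random matrix-valued imbalance of size $\sqrt{km}$, and a dual certificate has to transport it out of the group. A scalar version of this effect underlies the Ajtai–Komlós–Tusnády matching theorem [15].

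The proof borrows several tools: tree routing [16, 17], random metric partitions [18], local least squares forms as in tangent space alignment [19], and Gross's golfing scheme [7]. Since the mask is fixed, our golfing runs over batches of rows of the singular vectors. The main estimate, Lemma 8, plays the role of a flux corrector bound in stochastic homogenization [20].

## 2 Causal inference mathematical setup

Let $n\ge2$, and let $M\in\{0,1\}^{n\times n}$ have ones at the observed entries. Rows are units and columns are times. The unknown matrix is

$$X_{sol}=U\Sigma V^T.$$

Here $U,V\in\mathbb R^{n\times k}$ are independent Haar frames, that is, uniformly distributed matrices with orthonormal columns. The matrix $\Sigma$ is any positive diagonal matrix. Write $\ell_1^*(X)=\|X\|_*$ for the nuclear norm, and consider

$$\min_X\ \ell_1^*(X)\quad\text{subject to}\quad M\circ X=M\circ X_{sol}.\tag{1}$$

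We say that *recovery succeeds* if $X_{sol}$ is the unique solution of (1). This is the event analyzed in [1] under the name $\ell_0^*-\ell_1^*$-equivalence.

We regard $M$ as a bipartite graph. Its vertex set $\mathcal V$ consists of the $n$ rows and the $n$ columns, and its edges are the observed entries. Let $z_x$ and $z_y$ be the rows of $\sqrt n\,U$ and $\sqrt n\,V$, and put $Z_v=z_v^Tz_v$. Then

$$\sum_{\text{rows }x}Z_x=\sum_{\text{columns }y}Z_y=nI.\tag{2}$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants.

## 3 $\ell_0^*-\ell_1^*$ equivalence

A *certificate* is a matrix $Y$ that is supported on the observed entries and satisfies $\|Y\|\le1$ and $YV=U$. For a contraction, $YV=U$ is equivalent to $Y^TU=V$.

**Lemma 1** (optimality conditions; see [6, Section 3]). *If $X_{sol}$ solves (1), a certificate exists. Conversely, suppose that some certificate has $\|Y-UV^T\|<1$, and that no nonzero matrix $H_1V^T+UH_2^T$ vanishes on all observed entries. Then recovery succeeds for every $\Sigma$.*

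For one missing block the transition is known exactly.

**Theorem 1** ([1]). *Let the missing entries form an $(n-l)\times(n-l)$ block, with $l/n\to\eta>1/2$ and $k/n\to\beta$. The transition from success to failure occurs at $\beta=1-2\sqrt{\eta(1-\eta)}$.*

For general masks we use two conditions. For $d\ge1$ put

$$w_d(m)=\min\Big\{\frac{m+1}2,\ \sqrt{dm}\Big\}.$$

**Definition 1.** The mask is *$d$-tough* if, after deleting any set $R$ of vertices and any set $F$ of edges, the remaining connected components $S$ satisfy

$$\boxed{\ \sum_{S:\ |S|\le n}w_d(|S|)\ \le\ |R|+\frac{|F|}{d}.\ }\tag{3}$$

Let $\kappa(M)$ be the largest such $d$. Put $\kappa(M)=1$ if there is none.

An isolated vertex has weight $w_d(1)=1$, so (3) contains Hall's condition for a perfect matching.

For weights $\pi$ on the edges, let $\pi(\partial S)$ be the total weight of the edges with exactly one endpoint in $S\subset\mathcal V$.

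**Definition 2.** The mask is *$d$-isoperimetric* if it supports a doubly stochastic matrix $\pi$ such that

$$\boxed{\ \pi_{xy}\le\frac1d,\qquad \pi(\partial S)\ge\frac12\sqrt{d|S|}\quad\text{whenever } d\le|S|\le n.\ }\tag{4}$$

Every doubly stochastic matrix with entries at most $1/D$ satisfies

$$\pi(\partial S)\ge|S|-\frac{|S|^2}{2D}\ge\frac{|S|}2\qquad\text{for }|S|\le D.\tag{5}$$

Hence (4) gives $\pi(\partial S)\ge\frac12\gamma(|S|)$ for all $|S|\le n$, where $\gamma(m)=\min\{m,\sqrt{dm}\}$.

We will show that recovery implies toughness, toughness implies isoperimetry, and isoperimetry implies recovery.

## 4 Analysis of the $\ell_0^*-\ell_1^*$-equivalence — arbitrary masks

### 4.1 Random frames — preliminaries

We write $a\lesssim b$ for $a\le(C\log n)^Cb$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^{-100}$. The exponent can be increased by changing constants, and we take polynomial union bounds without comment.

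We use the following standard results.

* **Concentration** [23]. For Haar frames with $k\le n/2$, a $1$-Lipschitz function of $(\sqrt nU,\sqrt nV)$ is sub-Gaussian with an absolute constant. The Poincaré inequality holds with an absolute constant in the same variables.
* **Matrix Chernoff** [22]. Let the $X_i$ be independent, of dimension at most $n^3$, with $0\preceq X_i\preceq bI$. Then w.o.p. $\|\sum X_i\|\lesssim\|\sum\mathbb EX_i\|+b$. If $\sum\mathbb EX_i\succeq\mu I$ with $\mu\ge Cb\log n$, then w.o.p. $\sum X_i\succeq\mu I/2$.
* **Matrix Rosenthal** [21, Theorem A.1]. Let the $X_i$ be independent and centered, of dimensions at most $n^3$, and let $p\ge2\log n$. Then
$$\big(\mathbb E\|\textstyle\sum X_i\|^p\big)^{1/p}\le C\sqrt p\,\max\big\{\|\sum\mathbb EX_iX_i^T\|,\|\sum\mathbb EX_i^TX_i\|\big\}^{1/2}+Cp\big(\mathbb E\max_i\|X_i\|^p\big)^{1/p}.$$

Suppose that a set of vertices is divided into *cells*. On a cell of size $s\ge Ck$, let the $z_v$ be the rows of $\sqrt s\,OA^{1/2}$. Here $O$ is a Haar $s\times k$ frame, the frames of different cells are independent, and $A$ is deterministic with $\frac12I\preceq A\preceq2I$. Write $A_v$ for the matrix of the cell containing $v$, and put $\xi_v=Z_v-A_v$. The original model is the case of two cells with $A=I$.

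There are independent standard Gaussian rows $g_v$ and linear maps $\Lambda_v$, constant on cells, such that

$$\xi_v=\mathbb E\big[\Lambda_v(g_v^Tg_v-I)\,\big|\,z\big].\tag{6}$$

Each $\Lambda_v$ preserves symmetry and has norm at most $4$ in every unitarily invariant norm.

To see this, take the $g_v$ to be the rows of $\sqrt s\,OW^{1/2}$, where $W$ is an independent Wishart matrix with $s$ degrees of freedom and mean $I$. The map $\Gamma(X)=\mathbb E\,W^{1/2}XW^{1/2}$ fixes $I$. For $s\ge Ck$ it is within $1/2$ of the identity map in every such norm. Now take $\Lambda_v(X)=A^{1/2}\Gamma^{-1}(X)A^{1/2}$.

**Lemma 2.** *Let the $T_v$ be linear maps from $\mathbb R^{k\times k}$ to matrices of dimensions at most $n^3$, and write $T_{vij}=T_v(e_ie_j^T)$. Then w.o.p.*

$$\Big\|\sum_vT_v(\xi_v)\Big\|\lesssim\Big\|\sum_{v,i,j}T_{vij}T_{vij}^T\Big\|^{1/2}+\Big\|\sum_{v,i,j}T_{vij}^TT_{vij}\Big\|^{1/2}+k\max_{v,\,|u|=1}\|T_v(uu^T)\|.$$

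*Proof.* By (6) and Jensen's inequality, it suffices to bound moments with $\xi_v$ replaced by the independent matrices $\zeta_v=\Lambda_v(g_v^Tg_v-I)$. The covariance of $\zeta_v$ is at most $C$ times the identity on $\mathbb R^{k\times k}$, and $\|\zeta_v\|_*\le4(|g_v|^2+k)$. Apply the Rosenthal inequality with $p=C\log n$, and then Markov's inequality. ∎

Three special cases will recur. Let $L=(L_v)$ be a block row, $D=(D_v)$ a block column, and let the $H_v$ be symmetric. Then w.o.p.

$$\Big\|\sum L_v\xi_v\Big\|\lesssim\sqrt k\,\|L\|+\|L\|_F+k\max\|L_v\|,\tag{7}$$

$$\Big\|\sum D_v^T\xi_vD_v\Big\|\lesssim\sqrt k\,\|D\|\max\|D_v\|+k\max\|D_v\|^2,\tag{8}$$

$$\Big\|\sum\xi_v\otimes H_v\Big\|\lesssim\sqrt k\,\Big\|\sum H_v^2\Big\|^{1/2}+k\max\|H_v\|.\tag{9}$$

### 4.2 Toughness is necessary

We begin with a deterministic obstruction.

**Lemma 3.** *Suppose that a certificate exists. Assign an orthogonal projection $P_v$ on $\mathbb R^k$ to each vertex, and put $J_v=2P_v-I$. For a row $x$, let $E_x$ be the span of the vectors $z_y(I-P_y)P_x$ over the neighbors $y$ of $x$. Then*

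$$\sum_x\operatorname{tr}J_xZ_x-\sum_y\operatorname{tr}J_yZ_y\le2\sum_x|\mathrm{Proj}_{E_x}z_x|^2.\tag{10}$$

*Proof.* Since $z_x=\sum_yY_{xy}z_y$, the vector $\sum_yY_{xy}z_yP_yP_x$ differs from $z_xP_x$ by an element of $E_x$. The space $E_x$ lies in the range of $P_x$. As $Y$ is a contraction,

$$\sum_y|z_yP_y|^2\ge\sum_x\Big|\sum_yY_{xy}z_yP_yP_x\Big|^2\ge\sum_x\big(|z_xP_x|^2-|\mathrm{Proj}_{E_x}z_x|^2\big).$$

Multiply by two and use (2). ∎

**Lemma 4.** *If $M$ is not $d$-tough, then a certificate exists at rank $k$ with probability at most $Ce^{-ck/d}$.*

*Proof.* Let $(R,F)$ violate (3). We first treat the rank $k=k_0:=t\ell$, where $\ell=\lceil C_1d\rceil$. The constants $C_1$, $C_2\ge1$ and $t\in\mathbb N$ are chosen below. We may assume $k_0\le n/C$, since otherwise $n/d$ is bounded and the claim is trivial.

Let $i$ be the number of isolated vertices after the deletion. Among the other components with at most $n$ vertices, call $S$ *small* if $|S|\le C_2\ell$ and *large* otherwise. Let $m_0$ be the total size of the small components, and put

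$$W=\sum_{S\text{ large}}\sqrt{\ell|S|}.$$

Delete the edges inside the small components as well. The number of deleted edges is now $b\le|F|+C_2\ell m_0$.

Choose the projections as follows.

* Put $P=0$ on deleted rows and isolated columns.
* Put $P=I$ on deleted columns and isolated rows.
* On a component with more than $n$ vertices, use $0$ or $I$, whichever makes its expected contribution to the left side of (10) nonnegative.
* On a large component use one block diagonal matrix $J$ with $t$ blocks. Each block is taken from a fixed $\frac12$-net, in operator norm, of the symmetric orthogonal $\ell\times\ell$ matrices. The net has at most $5^{\ell^2}$ elements.

Then $(I-P_y)P_x=0$ on all edges other than the $b$ deleted ones, so $\sum_x\dim E_x\le b$.

*The vertices outside the large components.* Their contribution to (10) has the form $\Gamma_0=\sum a_v|z_v|^2$, with $\mathbb E\Gamma_0\ge k(i+m_0-|R|)$. Let $a'$ be $a$ centered on each side of the graph. The variance of $\Gamma_0$ is

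$$\frac{2nk(n-k)}{(n-1)(n+2)}\,|a'|^2.$$

In the coupling used for (6) we have $|z_v|^2=\mathbb E[|g_v|^2\mid z]$. So the centered fourth moment of $\Gamma_0$ is at most $Ck^2|a'|^4$. These two moment bounds give $\mathbb P(\Gamma_0\ge\mathbb E\Gamma_0)\ge c_0$ for an absolute $c_0>0$.

*The large components.* Consider one with $m=m_1+m_2$ vertices, of which $m_1$ are rows. Let $\Xi$ be one of the $t$ diagonal blocks of $\sum_{x\in S}Z_x-\sum_{y\in S}Z_y$. Some element $J$ of the net has $\operatorname{tr}J\Xi\ge\frac12\|\Xi\|_*$. We claim that

$$\mathbb E\|\Xi\|_*\ge c\ell\sqrt{\ell m}.$$

If $\max(m_1,m_2)>3n/4$, this follows from $\mathbb E\Xi=(m_1-m_2)I$. Otherwise put $\Xi'=\Xi-\mathbb E\Xi$. Each off-diagonal entry has variance

$$\sum_{j=1,2}\frac{nm_j(n-m_j)}{(n-1)(n+2)}\ge cm,$$

so $\mathbb E\|\Xi'\|_F^2\ge c\ell^2m$. By (6) and the Gaussian sample covariance bound, $\mathbb E\operatorname{tr}\Xi'^4\le C\ell(\ell m)^2$. Hölder's inequality gives $\mathbb E\|\Xi'\|_*\ge c\ell\sqrt{\ell m}$. The claim follows because $\mathbb E\|\Xi'\|_*\le2\mathbb E\|\Xi\|_*$.

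The Poincaré inequality gives $\operatorname{Var}\|\Xi\|_*\le C\ell m$. Thus $\|\Xi\|_*$ is at least half its mean with probability $1-C/\ell^2$. Apply Markov's inequality to the weighted count of the blocks where this fails. If $C_1$ is large, then with probability $1-c_0/4$ the large components contribute at least $c_1kW$ for a suitable choice from the nets.

*The right side of (10).* Fix $V$ and the projections. Then $\sum_x|\mathrm{Proj}_{E_x}z_x|^2$ has mean at most $b$, and its square root is $1$-Lipschitz in $\sqrt nU$. There are at most $W/(\ell\sqrt{C_2})$ large components. So the logarithm of the number of choices of projections is at most $CkW/\sqrt{C_2}$. By concentration and Markov's inequality, with probability $1-c_0/4$ the right side is at most $C_3(b+kW/\sqrt{C_2})$ for all choices.

The constants $c_1$ and $C_3$ do not depend on $C_1,C_2,t$. On an event of probability $c_0/2$, a certificate would therefore force

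$$k(i+m_0-|R|)+c_1kW\le C_3\big(|F|+C_2\ell m_0+kW/\sqrt{C_2}\big).$$

Take $C_2\ge(2C_3/c_1)^2$, $t\ge4C_2C_3$ and $C_1\ge4/c_1^2$. Dividing by $k$ gives

$$i+\tfrac34m_0+\sum_{S\text{ large}}\sqrt{d|S|}\le|R|+|F|/d.$$

Since $w_d(m)\le3m/4$ for $m\ge2$, this contradicts the choice of $(R,F)$. So at rank $k_0$ a certificate exists with probability at most $1-c_0/2$.

Finally, we use the Brascamp–Lieb inequality on $SO(n)$ [24]. If nonnegative functions $f_j$ depend on disjoint sets of columns of a Haar matrix, then $\mathbb E\prod f_j^{1/2}\le\prod(\mathbb Ef_j)^{1/2}$. By Fubini's theorem the same holds for two independent Haar matrices. A certificate at rank $k$ is also a certificate for each of $\lfloor(k-1)/k_0\rfloor$ disjoint groups of $k_0$ columns. Its probability is therefore at most $(1-c_0/2)^{\lfloor(k-1)/k_0\rfloor/2}$. ∎

### 4.3 Isoperimetry is sufficient

Throughout this subsection $\pi$ satisfies (4), and

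$$\delta:=k/d\le(C_0\log n)^{-C_0}.$$

The constant $C_0$ is chosen last. The factors hidden in $\lesssim$ do not depend on it.

We first replace each $Z_v$ by its average over a suitable cell. For these averages, a certificate comes from a transport plan with positive definite values. We then restore the true rank-one matrices, one side at a time. The spectral gap of $\pi$ may be polynomially small, so all errors have to be measured relative to an energy form.

#### 4.3.1 Energy, cells and transport

Let $\chi$ be a function on one side of the graph, with vertices $y$. For vertices $x$ on the other side put

$$\bar\chi_x=\sum_y\pi_{xy}\chi_y,\qquad\mathcal E_x(\chi)=\sum_y\pi_{xy}|\chi_y-\bar\chi_x|^2,\qquad\mathcal E=\sum_x\mathcal E_x.$$

The same notation applies to vector-valued functions.

**Lemma 5.** *If $\sum_y\chi_y=0$, then $\max_y\chi_y^2\lesssim\mathcal E(\chi)$, and for every $x$,*

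$$\sum_y\pi_{xy}\chi_y^2\lesssim\mathcal E(\chi)/d.$$

*In particular, $\mathcal E_x\lesssim\mathcal E/d$.*

*Proof.* Let $g$ be the function $(\bar\chi,\chi)$ on $\mathcal V$, minus its median. Let $t_j$ be the $2^j$-th largest value of $g_+$, or zero if $2^j>n$. Integrate the isoperimetric inequality for $\{g>t\}$ over $t_{j+1}<t<t_j$. The edges involved have total weight at most $2^{j+1}$, so Cauchy–Schwarz gives

$$\tfrac12\gamma(2^j)(t_j-t_{j+1})\le\sqrt{2^{j+1}\mathcal E(\chi)}.$$

Sum over $j$ and repeat for $-g$. The $i$-th largest value of $g^2$ is then $\lesssim\mathcal E(\chi)/\min(i,d)$. Hence $\sum p_vg_v^2\lesssim\mathcal E(\chi)/d$ for every probability vector $p$ with entries at most $1/d$. Taking $p$ uniform on the side of $\chi$ allows us to replace the median by the mean. Taking $p=\pi_{x\cdot}$ finishes the proof. ∎

Give every vertex an independent uniform *color* in $\mathbb Z/N\mathbb Z$, where $N=\lceil100\log_2n\rceil$.

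**Lemma 6.** *Each side has a random partition into cells of one color, independent of $(U,V)$ and of the other side, with the following properties w.o.p. Every cell has size $\gtrsim d$. If $\chi_y^\circ$ denotes the average of $\chi$ over the cell of $y$, then*

$$\sum_y|\chi_y-\chi_y^\circ|^2\lesssim\mathcal E(\chi)\qquad\text{for all }\chi.\tag{11}$$

*Proof.* Make each vertex $x$ of the opposite side a center, independently with probability $q=C\log n/d$. By the Chernoff bounds and Lemma 5, w.o.p.

$$q_y:=\sum_{x\text{ center}}\pi_{xy}\in[q/2,2q],\qquad\sum_{x\text{ center}}\mathcal E_x\lesssim\mathcal E/d.$$

Each $y$ now independently chooses a center $x(y)$, with probabilities $\pi_{xy}/q_y$. A cell consists of the vertices with a given center and color. Its expected size is at least $1/(2qN)$, which gives the first assertion.

The quadratic forms $|\chi_y-\bar\chi_{x(y)}|^2$ are independent, and each is $\lesssim\mathcal E$ by Lemma 5. Their expectations sum to at most $(2/q)\sum_{x\text{ center}}\mathcal E_x\lesssim\mathcal E$. By matrix Chernoff their sum is $\lesssim\mathcal E$. This sum dominates the left side of (11). ∎

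From now on $A_v=Z_v^\circ$ is the cell average of $Z$.

**Lemma 7.** *W.o.p. $\frac12I\preceq A_v\preceq2I$ for all $v$, and there are symmetric matrices $\Pi_{xy}$ with*

$$\tfrac12\pi_{xy}I\preceq\Pi_{xy}\preceq\tfrac32\pi_{xy}I,\qquad\sum_y\Pi_{xy}=A_x,\qquad\sum_x\Pi_{xy}=A_y.$$

*Proof.* For a fixed set $S$ with $|S|\le n$, put

$$\Xi(S)=\sum_{x\in S}(A_x-I)-\sum_{y\in S}(A_y-I).$$

This equals $\sum_va_v(Z_v-I)$, where $a=\pm\mathbf 1_S^\circ$. The cells have size $\gtrsim d$, so $|a|\lesssim\gamma(|S|)/\sqrt d$ and $\max|a_v|\lesssim|a|/\sqrt d$. By (9), w.o.p.

$$\|\Xi(S)\|\lesssim\sqrt\delta\,\pi(\partial S).\tag{12}$$

Singletons give the first assertion.

We use the following routing theorem [16, 17]. Every connected graph with capacities $\pi$ has a random spanning tree $\mathcal T$ such that, for every edge $e$,

$$\mathbb E\big[\mathbf 1_{e\in\mathcal T}\,\pi(\partial S_e)\big]\lesssim\pi_e.$$

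Here $S_e$ is the smaller component of $\mathcal T-e$. Apply this to the support of $\pi$. By Carathéodory's theorem at most $n^2+1$ trees are needed, so (12) holds w.o.p. for all their cuts.

By (2), $\Xi(\mathcal V)=0$. On each tree, the equations $\sum_{e\ni v}F_e=A_v-I$ therefore have the solution $F_e=\pm\Xi(S_e)$. The average of these solutions satisfies $\|F_e\|\lesssim\sqrt\delta\,\pi_e$. Take $\Pi_e=\pi_eI+F_e$. ∎

Condition on the cells and on all the $A_v$. By rotation invariance inside each cell, we are then in the setting of Lemma 2. The matrices $\xi_v=Z_v-A_v$ sum to zero on every cell.

#### 4.3.2 Restoring the rank-one matrices on one side

Call the vertices $x$ of one side *sources* and the vertices $y$ of the other side *targets*. Each source has a matrix $B_x\in\mathbb R^{r\times k}$, where $r$ is $1$ or $k$.

A *signal* is a family $f=(f_x)$ of vectors in $\mathbb R^r$, with $|f|^2=\sum|f_x|^2$. It is *exact* if $f_x=B_xu$ for one $u\in\mathbb R^k$. Let $\theta_yf$ minimize $\sum_x\pi_{xy}|f_x-B_xu|^2$ over $u$. Put $\nabla_{xy}f=f_x-B_x\theta_yf$ and

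$$Q_y(g,f)=\sum_x\pi_{xy}\langle\nabla_{xy}g,\nabla_{xy}f\rangle=\sum_x\pi_{xy}\langle\nabla_{xy}g,f_x\rangle,\qquad Q=\sum_yQ_y.$$

We write $Q(f)$ for $Q(f,f)$, and $y\in t$ when $y$ has color $t$. The sources are *regular* if the following hold.

* **(R1)** $\|B_x\|^2\lesssim k/r$ and $\sum_x\pi_{xy}B_x^TB_x\succeq\frac12I$.
* **(R2)** $\mathcal E(\theta f)\lesssim Q(f)$.
* **(R3)** On some linear complement $\mathcal H$ of the exact signals, $\sum_x\pi_{xy}|f_x|^2\lesssim Q(f)/d$ for every $y$.
* **(R4)** For every color $t$ and source $x$, $\sum_{y\in t}Q_y\gtrsim Q$ and $\sum_{y\in t}\pi_{xy}\gtrsim1$.

By (R3), $Q_y\lesssim Q/d$. So if the target colors are independent of the $B_x$, then (R4) follows w.o.p. from (R3) and the Chernoff bounds.

We give $\mathcal H$ the inner product $Q$. Adjoints and norms of maps on $\mathcal H$ refer to this inner product. Let $\mathsf Q_y$ be the operator on $\mathcal H$ that represents $Q_y$. By (R1) and (R3),

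$$\|\mathsf Q_y\|\lesssim1/d,\qquad\|B_x\theta_y\|^2\lesssim\delta/r,\qquad\|B_x\theta_y\|_F^2\lesssim\delta.\tag{13}$$

A *local map* has the form $\phi_yf=\sum_x\pi_{xy}a_{xy}f_x$, with coefficients $a_{xy}\in\mathbb R^{k\times r}$. Its *size* is the least $\varepsilon$ such that

$$\|a_{xy}\|^2\le\varepsilon^2k/r,\qquad\sum_x\pi_{xy}a_{xy}a_{xy}^T\preceq\varepsilon^2I$$

for all $x,y$. By Cauchy–Schwarz, $|\phi_yf|^2\le\varepsilon^2\sum_x\pi_{xy}|f_x|^2$. The map is *unbiased* if $\phi_y(Bu)=u$ for all $y$ and $u$.

Fix regular sources and an unbiased local map $\phi$ of size $\lesssim1$. Then $|\phi_yf-\theta_yf|^2\lesssim Q_y(f)$. With (R2) and (R3), this gives

$$\mathcal E(\phi f)\lesssim Q(f),\qquad\|\phi_y\|^2\lesssim1/d,\qquad\|\phi_y\|_F^2\lesssim\delta.\tag{14}$$

The errors to be corrected belong to a class slightly larger than the local maps. For $u=(u_y)$ put

$$\|u\|_\diamond^2=\max\Big\{\sum_y|u_y|^2,\ d\max_y|u_y|^2\Big\}.$$

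A family $D=(D_y)$ of linear maps from signals to $\mathbb R^k$ is *$\varepsilon$-admissible* if the following hold.

* **(D1)** $\|Df\|_\diamond^2\le\varepsilon^2Q(f)$ for all signals. In particular, $D$ vanishes on exact signals.
* **(D2)** $\|Df\|_\diamond^2\le\varepsilon^2(\delta/r)|f|^2$ whenever $f$ is supported at one source.
* **(D3)** For every scalar function $\chi$ on the targets, the map $f\mapsto D(\bar\chi f)-\chi Df$ on $\mathcal H$ has squared Frobenius norm at most $\varepsilon^2\delta\,\mathcal E(\chi)$.

We need two examples.

*A local map $\psi$ of size $\varepsilon$ that vanishes on exact signals is admissible with parameter $\lesssim\varepsilon$.* Indeed, $|\psi_yf|^2\le\varepsilon^2Q_y(f)$ gives (D1). The bound on the coefficients and $\pi_{xy}\le1/d$ give (D2). For (D3), the component at $y$ is

$$f\mapsto\sum_x\pi_{xy}(\bar\chi_x-\chi_y)a_{xy}f_x.$$

By (R3), its squared Frobenius norm is $\lesssim d^{-1}\sum_x\pi_{xy}(\bar\chi_x-\chi_y)^2\|a_{xy}\|_F^2$, and $\|a_{xy}\|_F^2\le\varepsilon^2k$. The arguments for (D2) and (D3) apply to every local map, including $\phi$.

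*The map $D^0=\phi-\phi^\circ$ is admissible with parameter $\lesssim1$.* Property (D1) follows from (11) and (14). Averaging over cells contracts $\|\cdot\|_\diamond$, which gives (D2). For (D3), put $e_yf=\phi_y(\bar\chi f)-\chi_y\phi_yf$. If $\alpha$ is the cell of $y$, then

$$D_y^0(\bar\chi f)-\chi_yD_y^0f=e_yf-e_y^\circ f-\frac1{|\alpha|}\sum_{y'\in\alpha}(\chi_{y'}-\chi_y)\phi_{y'}f.$$

The first two terms were just bounded. The last is bounded by (11) and (14).

The next lemma cancels the random error made on one color by a smaller correction on another.

**Lemma 8.** *Let $D$ be a fixed $\varepsilon$-admissible map supported on one color, and let $t$ be another color. Put*

$$\mathcal G=\Big(\sum_{y\in t}\mathsf Q_y\Big)^{-1},\qquad\Psi=\mathcal G\sum_yD_y^*\xi_y,\qquad\psi_y=-\mathbf 1_{y\in t}\,A_y^{-1}\Psi^*\mathsf Q_y,$$

*and extend $\psi$ by zero on exact signals. Then $\psi$ is local, and*

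$$\sum_y(\xi_yD_y+A_y\psi_y)=0.\tag{15}$$

*W.o.p. $\psi$ has size $\lesssim\varepsilon\sqrt\delta$, and as an operator on $\mathcal H$,*

$$\Big\|\sum_y\phi_y^*(\xi_yD_y+A_y\psi_y)\Big\|\lesssim\varepsilon\sqrt\delta.\tag{16}$$

*Proof.* Identity (15) follows from the definitions. For $y\in t$, the coefficients of $\psi$ are $-A_y^{-1}(\nabla_{xy}\Psi)^T$. By (R4), $\|\mathcal G\|\lesssim1$.

*Step 1: the response at one edge.* Fix an edge $xy$ and a unit vector $w\in\mathbb R^r$. Let $e$ be the signal equal to $w$ at $x$ and zero elsewhere, and put $p_x=\sum_{y'\in t}\pi_{xy'}$. For $f\in\mathcal H$,

$$\sum_{y'\in t}Q_{y'}(e,f)=p_x\langle w,f_x\rangle-\sum_{y'\in t}\pi_{xy'}\langle w,B_x\theta_{y'}f\rangle.$$

By (13), $\mathcal G\nabla_{xy}^*w$ therefore equals $p_x^{-1}e+g$ modulo exact signals, where $Q(g)\lesssim\delta/r$. Apply (D2) to $e$ and (D1) to $g$. This gives

$$\|\nabla_{xy}\mathcal GD^*\|^2\lesssim\frac{\varepsilon^2\delta}r,\qquad\|\nabla_{xy}\mathcal GD^*\|_F^2\lesssim\varepsilon^2\delta,\qquad\|\nabla_{xy}\mathcal GD_{y'}^*\|^2\lesssim\frac{\varepsilon^2\delta}{rd}.\tag{17}$$

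*Step 2: the size of $\psi$.* By (7) and (17), w.o.p. $\|\nabla_{xy}\Psi\|\lesssim\varepsilon\sqrt{\delta k/r}$.

Next, let $\nabla_yf=(\sqrt{\pi_{xy}}\,\nabla_{xy}f)_x$, so that $\|\nabla_y\|^2\lesssim1/d$. The block row $\nabla_y\mathcal GD^*$ has norm $\lesssim\varepsilon/\sqrt d$, and its blocks have norm $\lesssim\varepsilon/d$. Its Frobenius norm is $\lesssim\varepsilon\sqrt\delta$ by (17). So (7) gives $\|\nabla_y\Psi\|\lesssim\varepsilon\sqrt\delta$. These are the two bounds that define the size.

*Step 3: reduction of (16).* For a scalar function $\chi$ on the targets, put

$$\mathsf Q^\chi=\sum_{y\in t}\chi_y\mathsf Q_y,\qquad\mathsf C_\chi=\chi D-D\mathcal G\mathsf Q^\chi.$$

The operator in (16) has the form $\sum_yT_y(\xi_y)$, where

$$\langle f',T_y(vu^T)f\rangle=\langle u,(\mathsf C_\chi f)_y\rangle\qquad\text{with }\chi=v^T\phi f'.$$

We bound the three quantities in Lemma 2.

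For unit vectors $u,v,f,f'$, (14) and (D1) show that this expression is $\lesssim\varepsilon/d$. The third quantity is therefore $\lesssim\varepsilon\delta$.

For one variance, fix $f$. By Cauchy–Schwarz, $\|\mathsf Q^\chi f\|^2\le\sum_y\chi_y^2Q_y(f)$. Hence

$$|\mathsf C_\chi f|^2\lesssim\sum_y\chi_y^2\big(|D_yf|^2+\varepsilon^2Q_y(f)\big).$$

As $v$ and $f'$ run through orthonormal bases, the values $\chi_y^2$ sum to $\|\phi_y\|_F^2\lesssim\delta$. This variance is thus $\lesssim\varepsilon^2\delta$.

For the other variance, fix $f'$. As $v$ runs through a basis, the values $\mathcal E(\chi)$ sum to $\mathcal E(\phi f')\lesssim Q(f')$. It remains to prove

$$\|\mathsf C_\chi\|_F^2\lesssim\varepsilon^2\delta\,\mathcal E(\chi).\tag{18}$$

*Step 4: proof of (18).* Define an operator $\mathsf N$ on $\mathcal H$ by

$$\langle g,\mathsf Nf\rangle=\sum_{y\in t}\big[Q_y(g,\bar\chi f)-\chi_yQ_y(g,f)\big]=\sum_{y\in t}\sum_x\pi_{xy}(\bar\chi_x-\chi_y)\langle\nabla_{xy}g,f_x\rangle.$$

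Then

$$\mathsf C_\chi f=\big[\chi Df-D(\bar\chi f)\big]+D\mathcal G\mathsf Nf.$$

The bracket is controlled by (D3). Write

$$f_x=h_x+B_x\bar\theta_xf,\qquad\bar\theta_x=\sum_y\pi_{xy}\theta_y.$$

By Jensen's inequality, $\sum|h_x|^2\le Q(f)$. Split $\mathsf N=\mathsf N_1+\mathsf N_2$ according to these two terms. Cauchy–Schwarz gives

$$\|\mathsf N_1^*g\|^2\le\sum_{x,y}\pi_{xy}(\bar\chi_x-\chi_y)^2|\nabla_{xy}g|^2,\qquad\|\mathsf N_2f\|^2\le\sum_{x,y}\pi_{xy}(\bar\chi_x-\chi_y)^2|B_x\bar\theta_xf|^2.$$

Sum the first inequality over the columns $g$ of $\mathcal GD^*$ and use (17). This gives $\|D\mathcal G\mathsf N_1\|_F^2\lesssim\varepsilon^2\delta\mathcal E(\chi)$. Sum the second over an orthonormal basis and use (13). This gives $\|\mathsf N_2\|_F^2\lesssim\delta\mathcal E(\chi)$. Since $\|D\mathcal G\|\lesssim\varepsilon$, (18) follows. ∎

Iterating the correction replaces $A_y$ by $Z_y$.

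**Lemma 9.** *Let regular sources and an unbiased local map $\phi$ of size $\lesssim1$ be fixed before the frames of the target cells are drawn. Suppose that*

$$|f|^2-\sum_y\langle\phi_yf,A_y\phi_yf\rangle\gtrsim Q(f)\qquad\text{for all }f.\tag{19}$$

*Then w.o.p. the following hold.*

*(a) $\sum_yZ_y\otimes\mathsf Q_y\succeq\frac14I$.*

*(b) There is a local map $\psi$, vanishing on exact signals, such that for all $f$,*

$$\sum_y(z_y\psi_yf)^2\le Q(f),\qquad|f|^2-\sum_y\big(z_y(\phi_y+\psi_y)f\big)^2\gtrsim Q(f).$$

*(c) If $r=k$, the coefficients of $\phi+\psi$ satisfy $\|a_{xy}\|\lesssim1$ and $\|\sum_y\pi_{xy}a_{xy}^TZ_ya_{xy}\|\lesssim1$.*

*Proof.* Part (a) follows from (9), (13) and $\sum\mathsf Q_y=I$.

For each color $t$, let $D^{t,0}$ be the restriction of $D^0$ to that color. For $0\le j\le N-2$, let $D^{t,j+1}$ be the correction of $D^{t,j}$ on color $t+j+1$ given by Lemma 8.

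The map $D^{t,j}$ is supported on color $t+j$. It depends only on the frames of colors $t,\dots,t+j-1$. So Lemma 8 applies conditionally at every step. If $C_0$ is large, each step at least halves the admissibility parameter. For $j\ge1$, both the size and the parameter of $D^{t,j}$ are then $\lesssim\sqrt\delta\,2^{-j}$.

The remaining error is $\sum_t\sum_y\xi_yD_y^{t,N-1}$. By (a), there is a local map $\psi_y'=\Psi^*\mathsf Q_y$ for which $\sum_yZ_y\psi'_y$ is the negative of this error. We have $2^{-N}\le n^{-100}$ and $\|\xi_y\|\le n$, and summing (R3) gives $|f|^2\lesssim nQ(f)$ on $\mathcal H$. Hence $\psi'$ has size at most $n^{-50}$. Both $\psi'$ and the remaining error are negligible in every estimate below.

Put $\psi=\psi'+\sum_t\sum_{j\ge1}D^{t,j}$. Summing (15) and (16) gives

$$\sum_y(\xi_yD_y^0+Z_y\psi_y)=0,\qquad\Big\|\sum_y\phi_y^*(\xi_yD_y^0+Z_y\psi_y)\Big\|\lesssim\sqrt\delta.\tag{20}$$

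Apply (8) to $D^0$, and conditionally to each $D^{t,j}$. With (D1) and the triangle inequality, this gives

$$\Big|\sum_y\langle D_y^0f,\xi_yD_y^0f\rangle\Big|+\sum_y(z_y\psi_yf)^2\lesssim\sqrt\delta\,Q(f).\tag{21}$$

The $\xi_y$ sum to zero on each cell, so $\sum_y\langle\phi_y^\circ f,\xi_y\phi_y^\circ f\rangle=0$. Substituting $\phi^\circ=\phi-D^0$ and expanding yields

$$\begin{aligned}\sum_y\big(z_y(\phi_y+\psi_y)f\big)^2={}&\sum_y\langle\phi_yf,A_y\phi_yf\rangle+2\sum_y\big\langle\phi_yf,(\xi_yD_y^0+Z_y\psi_y)f\big\rangle\\&-\sum_y\langle D_y^0f,\xi_yD_y^0f\rangle+\sum_y(z_y\psi_yf)^2.\end{aligned}$$

By unbiasedness and the identity in (20), the second sum on the right is unchanged when an exact signal is added to $f$. We may therefore bound it on $\mathcal H$. By (20) and (21), the last three terms have total absolute value $\lesssim\sqrt\delta\,Q(f)$. Together with (19), this proves (b).

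For (c), treat $\phi$ and each $D^{t,j}$, $j\ge1$, separately. Each has size $\lesssim1$ and is independent of the frames of the cells that support it. For fixed $x$, apply (8) to the blocks $\sqrt{\pi_{xy}}\,a_{xy}$. There are at most $N^2+1$ such pieces, so the triangle inequality gives (c). ∎

#### 4.3.3 The certificate

**Lemma 10.** *If $M$ is $d$-isoperimetric and $k\le d/(C_0\log n)^{C_0}$, then with probability at least $1-n^{-10}$ recovery succeeds for every $\Sigma$.*

*Proof.* In this proof $x$ denotes a row and $y$ a column.

*Step 1: three facts about $U$.* Apply (9) in the original model and use Lemma 5. W.o.p., for all vertices and all $\mathbb R^k$-valued functions $g$ on the columns,

$$|z_x|^2\lesssim k,\qquad\sum_x\pi_{xy}Z_x\succeq\tfrac12I,\tag{22}$$

$$\tfrac12\mathcal E(g)\le\sum_{x,y}\pi_{xy}\big(z_x(g_y-\bar g_x)\big)^2\le2\mathcal E(g),\tag{23}$$

$$\sum_x\pi_{xy}(z_x\bar g_x)^2\lesssim\mathcal E(g)/d\qquad\text{if }\sum_yg_y=0.\tag{24}$$

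For the last two, work on the scalar functions of sum zero, with inner product $\mathcal E$. For (23), take $H_x$ to represent $\mathcal E_x$. These operators sum to $I$ and have norm $\lesssim1/d$. For (24), take $H_x$ to represent $\chi\mapsto\pi_{xy}\bar\chi_x^2$, which has norm $\lesssim\pi_{xy}/d$.

*Step 2: restoring the rows.* Take the columns as sources, with $r=k$ and $B_y=A_y^{1/2}$. Write signals as $f_y=A_y^{1/2}g_y$, and call the corresponding form $Q^{(1)}$. Then

$$\tfrac12\mathcal E(g)\le Q^{(1)}(f)\le2\mathcal E(g),\qquad Q^{(1)}(f)\ge\tfrac12\mathcal E(\theta f).$$

By Lemma 5, the sources are regular w.o.p., with $\mathcal H=\{\sum g_y=0\}$.

The map $\phi_xf=A_x^{-1}\sum_y\Pi_{xy}g_y$ is local, unbiased and of bounded size. It satisfies (19), because

$$|f|^2-\sum_x\langle\phi_xf,A_x\phi_xf\rangle=\sum_{x,y}\langle g_y-\phi_xf,\Pi_{xy}(g_y-\phi_xf)\rangle\ge\tfrac12\mathcal E(g).$$

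Apply Lemma 9, and put $(\mathsf Yf)_x=z_x(\phi_x+\psi_x)f$. Then

$$|f|^2-|\mathsf Yf|^2\gtrsim\mathcal E(g),\qquad\sum_x\big((\mathsf Yf)_x-z_x\bar g_x\big)^2\lesssim\mathcal E(g).\tag{25}$$

The second bound uses part (b) for $\psi$. It uses (8) for the map $f\mapsto\phi_xf-\bar g_x$, which is local, has bounded size and vanishes on exact signals.

*Step 3: restoring the columns.* Now take the rows as sources, with $r=1$ and $B_x=z_x$. Condition on $U$. The frames of the column cells have not been used and are still independent. Writing $\theta=\theta f$, we have

$$Q(f)=\sum_x(f_x-z_x\bar\theta_x)^2+\sum_{x,y}\pi_{xy}\big(z_x(\theta_y-\bar\theta_x)\big)^2.$$

So (22) gives (R1), and (23) gives (R2). Property (R3) holds on $\mathcal H=\{\sum_y\theta_yf=0\}$, by (24) and $\pi_{xy}\le1/d$. Property (R4) holds w.o.p. because the column colors were drawn independently of $U$.

Define the new local map by $\phi_yf=A_y^{-1/2}(\mathsf Y^Tf)_y$. Its coefficients are $A_y^{-1/2}a_{yx}^Tz_x^T$, where the $a_{yx}$ are the coefficients obtained in Step 2. Its size is $\lesssim1$ by Lemma 9(c) and (22).

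The contraction $\mathsf Y$ sends $(A_y^{1/2}u)_y$ to $(z_xu)_x$. These vectors have equal length by (2). Hence $\mathsf Y^T$ sends the second to the first, and $\phi$ is unbiased.

To check (19), put $g=\phi f$. By (25),

$$\begin{aligned}|f|^2-|\mathsf Y^Tf|^2&=|f-\mathsf Y\mathsf Y^Tf|^2+\big(|\mathsf Y^Tf|^2-|\mathsf Y\mathsf Y^Tf|^2\big)\\&\gtrsim\sum_x(f_x-z_x\bar g_x)^2+\mathcal E(g).\end{aligned}$$

By (23), the last expression is at least $\frac12\sum\pi_{xy}(f_x-z_xg_y)^2\ge\frac12Q(f)$.

Apply Lemma 9 again, and define $Y$ by $(Y^Tf)_y=z_y(\phi_y+\psi_y)f$. Locality means that $Y$ is supported on observed entries. Unbiasedness means that $Y^TU=V$. Moreover, $|f|^2-|Y^Tf|^2\gtrsim Q(f)$, and $Q$ vanishes only on the range of $U$. So $Y$ is a certificate with $\|Y-UV^T\|<1$.

*Step 4: uniqueness.* Suppose that $H_1V^T+UH_2^T$ vanishes on the observed entries. After changing $H_2$, we may assume that the columns of $H_1$ lie in $\mathcal H$. On the neighbors of $y$, the signal $H_1z_y^T$ agrees with an exact signal. Thus $Q_y(H_1z_y^T)=0$ for every $y$, and Lemma 9(a) gives $H_1=0$. Then (22) gives $H_2=0$. Lemma 1 completes the proof. ∎

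### 4.4 The recoverable rank

The remaining implication is combinatorial.

**Lemma 11.** *Every $d$-tough mask with $d\ge C\log^4n$ is $(cd/\log^4n)$-isoperimetric.*

*Proof.* See Appendix A. ∎

**Theorem 2** ($\ell_1^*$ – recoverable rank – arbitrary mask). *There are absolute constants $c,C>0$ with the following property. Let $M$ be any $n\times n$ mask, and let $U,V$ be independent Haar $n\times k$ frames.*

*(i) If $k\le\kappa(M)/(C\log n)^C$, then with probability at least $1-n^{-10}$ recovery succeeds for every $\Sigma$.*

*(ii) For every $k$, the probability that recovery succeeds for some $\Sigma$ is at most $Ce^{-ck/\kappa(M)}$.*

*Proof.* Part (i) follows from Lemmas 11 and 10. Part (ii) follows from Lemmas 1 and 4, with $d=2\kappa(M)$. ∎

**Corollary 1.** *Let $k_*(M)$ be the largest rank recovered with probability at least $1/2$. Let $\iota(M)$ be the largest $d$ for which $M$ is $d$-isoperimetric. Take either to be zero if there is no such value. Then $1+k_*(M)$, $\kappa(M)$ and $1+\iota(M)$ agree up to a factor $(C\log n)^C$.*

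*Proof.* Lemmas 4, 11 and 10 give, in turn, $1+k_*\le C\kappa$, $\kappa\lesssim1+\iota$ and $1+\iota\lesssim1+k_*$. ∎

### 4.5 Examples

One deletion gives an upper bound on the rank, and one doubly stochastic matrix gives a lower bound. Write $a\approx b$ when $1+a$ and $1+b$ agree up to a polylogarithmic factor. We use (5) and the standard bound $\pi(\partial S)\ge g|S|/2$ for $|S|\le n$, where $1-g$ is the second singular value of $\pi$.

**Rotating panels.** Split the units and the times into $t\ge3$ groups of size $w=n/t$. Observe cohort $a$ in periods $a$ and $a+1$, cyclically. Then

$$k_*\approx w^2/n.$$

The groups form a cycle of length $2t$. Deleting two opposite groups gives $\kappa\le\max\{1,w^2/(n-w)\}$.

For the lower bound take $\pi_{xy}=1/(2w)$. If $S$ contains at most half of every group, then $\pi(\partial S)\ge|S|/2$. Otherwise, since $|S|\le n$, it contains at least half of some group and at most half of an adjacent one. Then $\pi(\partial S)\ge w/4$. So (4) holds with $d=w^2/(4n)$.

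**Two panels joined by sparse links.** Observe two diagonal blocks of size $n/2$ completely. In each off-diagonal block, observe any pattern with exactly $D$ entries in every row and column, where $1\le D\le n/2$. Then

$$k_*\approx(D^2n)^{1/3}.$$

Deleting the $Dn$ links gives the upper bound. For the lower bound, let each vertex spread weight $\epsilon=\frac13(D/n)^{1/3}$ evenly over its links and the rest evenly over its block. The gap is $2\epsilon$, and sets with $|S|\le n/2$ have $\pi(\partial S)\ge|S|/3$. So (4) holds with $d=\epsilon^2n/4$. In particular, one link per unit and per time supports rank $n^{1/3}$, up to logarithms.

**Cohorts sharing a control group.** Observe $h\le n/3$ units at all times and $h$ times for all units. In the rest of the panel observe $t\ge2$ diagonal blocks of size $w$, so that $n=tw+h$. Then

$$k_*\approx\frac{h^2}{t^2w}.\tag{26}$$

Deleting the $2h$ fully observed vertices gives $\kappa\le\max\{1,2h^2/(t^2w)\}$. For the lower bound put $\epsilon=h/(tw)$. Give weight $(1-\epsilon)/w$ to the edges inside blocks, and weight $1/(tw)$ to the edges between a block and a fully observed vertex. The gap is $\epsilon$, so (4) holds with $d=\epsilon^2w$.

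For $1/2<\eta\le2/3$, the block mask of Theorem 1 contains this pattern with $t=2$ and $h=(2\eta-1)n$. Then (26) has order $(2\eta-1)^2n$. This agrees with Theorem 1, whose threshold is $\beta=1-\sqrt{1-(2\eta-1)^2}$.

For large $t$ the situation changes. The side lengths of every missing block sum to at most $n-h$. The same weighting, with two unequal blocks, shows that any one such missing block permits rank $\lfloor h^2/(n\,\mathrm{polylog}\,n)\rfloor$. The rank in (26) is smaller than $h^2/n$ by a factor of order $t$. Each cohort has its own imbalance, and all these imbalances draw on the same controls.

## 5 Conclusion

For independent Haar singular vectors, one combinatorial inequality determines, up to a polylogarithmic factor, the rank that nuclear norm minimization can recover from any square panel. Each side of the criterion has a concrete witness. Failure is explained by a set of units, times and entries whose deletion breaks the panel into too many large pieces. Success is explained by a doubly stochastic weighting of the observed entries.

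The upper bound on the rank loses only a constant factor. We have not optimized the logarithms in the lower bound, and we do not know how many are necessary. The exact constants for general masks, rectangular panels and noisy observations are not treated here.

## A Proof of Lemma 11

Let $\mathcal P$ be the set of doubly stochastic matrices that are supported on $M$ and have entries at most $1/d$. By (5), it suffices to find $\pi\in\mathcal P$ with $\pi(\partial S)\ge c\gamma(|S|)/\log^2n$ for all $|S|\le n$.

Fix weights $\mu_S\ge0$ on the sets with $1\le|S|\le n$, and define the pseudometric

$$\rho(u,v)=\sum_S\mu_S\,|\mathbf 1_S(u)-\mathbf 1_S(v)|.$$

For $s:\mathcal V\to\mathbb R$, put

$$\sigma(s)=\sum_{\text{columns }y}s_y-\sum_{\text{rows }x}s_x,\qquad\lambda_{xy}=\big(\rho(x,y)+s_x-s_y\big)_+.$$

The linear program $\max_{\pi\in\mathcal P}\sum_S\mu_S\pi(\partial S)$ has as its dual the minimization of

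$$\Phi(s)=\sigma(s)+\frac1d\sum_{\text{edges }xy}\lambda_{xy}.$$

By duality and the minimax theorem, it suffices to show that every $s$ satisfies

$$\Phi(s)\ge\frac c{\log^2n}\sum_S\mu_S\,\gamma(|S|).\tag{27}$$

This also shows that $\mathcal P$ is nonempty.

*Step 1: every clustering bounds $\Phi$ from below.* Take disjoint clusters $K\subset\mathcal V$, each of size at most $n$. Put $\eta_v=\rho(v,\mathcal V\setminus K)$ for $v\in K$, and $\eta_v=0$ outside the clusters. We claim that

$$\Phi(s)\ge\frac14\sum_K\frac{\gamma(|K|)}{|K|}\sum_{v\in K}\eta_v.\tag{28}$$

At a level $t\in\mathbb R$, call $v$ *high* if $s_v-\eta_v/2>t$, *low* if $s_v+\eta_v/2\le t$, and *middle* otherwise. Let $K_t$ be the set of middle vertices of $K$. Delete the high columns and the low rows. Then delete the set $F_t$ of all remaining edges that do not lie inside some $K_t$.

The high rows and the low columns are now isolated, and each $K_t$ is a union of components. Since $w_d$ is subadditive and $w_d\ge\gamma/2$, toughness gives

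$$\frac12\sum_K\gamma(|K_t|)\le\sigma(\mathbf 1_{s-\eta/2>t})+\sigma(\mathbf 1_{s+\eta/2>t})+\frac{|F_t|}d.\tag{29}$$

An edge $xy$ belongs to $F_t$ for a set of levels of measure at most $2\lambda_{xy}$. There are two cases.

* Suppose that $x$ and $y$ are not in a common cluster. Then $\eta_x,\eta_y\le\rho(x,y)$, and membership in $F_t$ requires $s_y-\eta_y/2\le t<s_x+\eta_x/2$.
* Suppose that they are in a common cluster. Then $|\eta_x-\eta_y|\le\rho(x,y)$. Membership requires that $x$ is high and $y$ is not, or that $y$ is low and $x$ is not.

Each of these conditions defines an interval of length at most $\lambda_{xy}$.

Now integrate (29) over $t$. Since $\sigma(\mathbf 1)=0$, the right side integrates to at most $2\Phi(s)$. On the left, $\gamma(|K_t|)\ge|K_t|\gamma(|K|)/|K|$ and $\int|K_t|\,dt=\sum_{v\in K}\eta_v$. This proves (28).

*Step 2: random clusters.* For $1\le m\le n$, let $r_v=r_v(m)$ be the least radius for which the closed ball around $v$ has more than $m$ points. This function is $1$-Lipschitz.

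We use the partition of [18] with variable radii. Choose $\alpha$ uniformly in $[1/4,1/2]$, and order the vertices at random. Assign each vertex to the first $u$ whose open ball of radius $\alpha r_u$ contains it, if there is one. Every cluster has at most $m$ points.

Fix $v$ with $r_v>0$, and let $B$ be the closed ball around $v$ of radius $\epsilon r_v$, where $\epsilon\le1/4$. If the ball of $u$ can meet $B$, the Lipschitz property gives $r_u\ge r_v/2$. So it meets $B$ without containing it with probability at most $16\epsilon$.

List these centers by increasing $\rho(u,B)/r_u$. Given $\alpha$, the $j$-th center is the first in the random order to meet $B$ with probability at most $1/j$. Hence $B$ lies in one cluster except with probability $C\epsilon\log n$. Taking $\epsilon=c/\log n$ gives $\mathbb E\eta_v\ge cr_v/\log n$. By (28),

$$\Phi(s)\ge\frac c{\log n}\,\frac{\gamma(m)}m\sum_vr_v(m).\tag{30}$$

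*Step 3: the radii dominate the weights.* For $1\le m\le n$ and $m'=\min(2m,n)$, we claim that

$$\sum_{|S|\le m}\mu_S|S|\le2\sum_vr_v(m').\tag{31}$$

If $2m\le n$, average $\rho(v,\cdot)$ over the closed ball of radius $r_v(2m)$. Every set of size at most $m$ misses at least half of this ball. So $r_v(2m)\ge\frac12\sum_{S\ni v,\,|S|\le m}\mu_S$, and summing over $v$ gives (31).

If $2m>n$, note that any two sets with more than $n$ points intersect. Thus $\rho(u,v)\le r_u(n)+r_v(n)$. Summing over ordered pairs gives

$$2\sum_S\mu_S|S|(2n-|S|)\le4n\sum_vr_v(n),$$

which again implies (31).

By (30) and (31), for every $m\le n$,

$$\Phi(s)\ge\frac c{\log n}\sum_{m/2<|S|\le m}\mu_S\,\gamma(|S|).$$

At most $C\log n$ such ranges cover all sizes. Averaging over them proves (27). ∎
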